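# Naïve Bayes Regularized Logistic Regression in High Dimensions: Why the Target Should Reuse the Training Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Naïve Bayes regularized logistic regression (NBRLR) uses its training sample twice, once in the likelihood and once in the naïve Bayes estimate toward which it shrinks. This paper asks whether the reuse does harm, and finds that it removes a bias. We consider $p$ binary predictors, of which all but a few unknown ones are conditionally independent given the class. The coefficients need not be sparse. When $p$ is any constant multiple of the sample size $n$, suitably tuned NBRLR estimates all slopes simultaneously at the rate $\sqrt{(\log n)/n}$. It remains consistent up to the threshold $p=8\pi(1-\pi)\,n\log n$, where $\pi$ is the class probability. Above this threshold it coincides with naïve Bayes for every penalty $\lambda\ge1$. In contrast, when the target is fitted on a second, independent sample, there is an example in which every penalty leaves an error of order at least $p/n$ for small ratios $p/n$. The explanation is an exact calibration identity that a fitted naïve Bayes model satisfies on its own training sample.

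*Keywords:* Logistic Regression, Naïve Bayes, Data-driven Shrinkage, Sample Splitting, Phase Transition

## 1. Introduction

Logistic regression (LR) becomes unreliable when the number of predictors $p$ is comparable to the sample size $n$. For Gaussian designs, Sur and Candès (2019) show that its coefficients are inflated by a factor that does not tend to one, and Salehi et al. (2019) extend the analysis to penalized estimators. The usual guarantees for the lasso cover large $p$ but assume approximately sparse coefficients (Negahban et al., 2012). Naïve Bayes (NB) needs no sparsity to estimate each coefficient, but it is biased when predictors are conditionally dependent.

Tan, Sherwood and Shenoy propose NBRLR, which penalizes the $\ell_1$ distance between the LR coefficients and the NB estimate. They prove the rate $\sqrt{p/n}$ when $p=o(n^{1/4})$ and the penalty satisfies $\lambda=O(\sqrt n)$. Their theorem holds for an arbitrary shrinkage target, so it does not address a distinctive feature of their method: the target is fitted to the observations that are then used to correct it. *Would NBRLR estimate the coefficients better if its target came from fresh data?*

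Two lines of work suggest that it would. The first concerns two-stage classifiers, in which generative or univariate fits are passed to a regression. An overfitted first stage looks better on the training sample than it is. Pre-validation (Tibshirani and Efron, 2002), the hybrid model of Raina et al. (2003) and the univariate-guided lasso (Chatterjee et al., 2025) therefore hold observations out. In semiparametric estimation, Chen et al. (2022) show that splitting can be omitted when the first stage is stable and consistent. In our problem the first-stage score is inconsistent, and the effect of reuse is not negligible.

The second line, which is closest to this paper, is transfer learning with an $\ell_1$ penalty centered at a preliminary estimate (Takada and Fujisawa, 2020, 2023; Bastani, 2021; Li et al., 2022; Tian and Feng, 2023). There the error of the target enters the final error, and the gains come from abundant auxiliary data. Our setting has no auxiliary data, and the Euclidean error of the target, of order $\sqrt{p/n}$, may diverge.

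We show that NBRLR nevertheless finds the right correction to its target, and that it does so because the sample is reused. To our knowledge, this is the first consistency result for a lasso centered at a target whose dense estimation noise does not vanish.

Section 2 proves the calibration identity, the error bound and the threshold. Section 3 shows that consistency can be lost with an independent target or with $\lambda=O(\sqrt n)$. It also shows that NBRLR corrects dependence that no low-order table reveals. Section 4 concludes.

## 2. NBRLR with a Few Dependent Predictors

### 2.1. The Estimator and the Model

Let $(y_i,\mathbf x_i)$, $i=1,\dots,n$, be independent copies of $(y,\mathbf x)\in\{0,1\}\times\{0,1\}^p$. Write $\sigma(t)=1/(1+e^{-t})$, $\pi=P(y=1)$ and $\theta_{jy}=P(x_j=1\mid y)$. Let $n_y$ be the size of class $y$, and let $\hat\pi=n_1/n$. Let $\hat\theta_{jy}$ be the relative frequency of $x_j=1$ in class $y$, and let $\hat P_{jy}$ be the corresponding Bernoulli distribution. We work on the event that all $\hat\theta_{jy}$ lie in $(0,1)$.

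Like Tan et al., we standardize the predictors and penalize the intercept. Put $\mathbf z(\mathbf x)=(1,z_1,\dots,z_p)^T$, where $z_j=(x_j-\bar x_j)/\tau_j$ and $\tau_j^2=\bar x_j(1-\bar x_j)$, and put $\mathbf z_i=\mathbf z(\mathbf x_i)$. The NB estimate $\hat{\boldsymbol\eta}$ is defined by

$$
\mathbf z(\mathbf x)^T\hat{\boldsymbol\eta}=\log\frac{n_1}{n_0}+\sum_{j=1}^p\ell_j(x_j),\qquad \ell_j=\log\frac{\hat P_{j1}}{\hat P_{j0}}. \tag{1}
$$

Thus $\hat\eta_j=\tau_j\hat b_j$ for $j\ge1$, where $\hat b_j=\operatorname{logit}\hat\theta_{j1}-\operatorname{logit}\hat\theta_{j0}$. For a target $\boldsymbol\eta$, let $\hat{\boldsymbol\beta}_{\lambda,\boldsymbol\eta}$ denote any minimizer of

$$
L(\boldsymbol\beta)+\lambda\|\boldsymbol\beta-\boldsymbol\eta\|_1,\qquad
L(\boldsymbol\beta)=\sum_{i=1}^n\left[\log\big(1+e^{\mathbf z_i^T\boldsymbol\beta}\big)-y_i\mathbf z_i^T\boldsymbol\beta\right]. \tag{2}
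$$

The NBRLR estimator is $\hat{\boldsymbol\beta}_{\lambda,\hat{\boldsymbol\eta}}$.

**Condition 1.** *The logistic model $P(y=1\mid\mathbf x)=\sigma(b_0+\sum_jb_jx_j)$ holds. There is a partition $\{1,\dots,p\}=D\cup I$ such that, given $y$, the block $\mathbf x_D$ and the individual predictors $x_j$, $j\in I$, are mutually independent.*

The set $D$ is unknown, and we put $s=|D|+1$. Let $\boldsymbol\beta^*$ be the true coefficient vector in standardized units, so that $\beta_j^*=\tau_jb_j$ for $j\ge1$. By Bayes' rule, $b_j=\operatorname{logit}\theta_{j1}-\operatorname{logit}\theta_{j0}$ for $j\in I$, and $m_D(\mathbf x_D)=\operatorname{logit}P(y=1\mid\mathbf x_D)$ is affine with slopes $\mathbf b_D$.

**Condition 2.** *There are constants $\gamma,B>0$ such that $\pi$ and all $\theta_{jy}$ lie in $[\gamma,1-\gamma]$, and $\|\mathbf b_I\|_2\le B$. With $\tilde{\mathbf x}=(1,\mathbf x_D-E\mathbf x_D)$, the smallest eigenvalue of $E[\sigma'(m_D)\tilde{\mathbf x}\tilde{\mathbf x}^T]$ is at least $\gamma$.*

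The bound on $\mathbf b_I$ is the signal scaling of Sur and Candès (2019), and it allows every coefficient to be nonzero. The eigenvalue bound is the usual Fisher information condition, imposed only on the block $D$.

The distribution may change with $n$. Positive constants $c,C$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $\gamma$ and $B$ unless stated otherwise. "With high probability" means with probability tending to one.

### 2.2. Naïve Bayes on Its Own Training Sample

Let $\mathcal F$ be generated by the labels and the frequencies $\hat\theta_{jy}$, $j\in I$. Given $\mathcal F$, the part of column $j\in I$ belonging to class $y$ is a uniformly random arrangement of a fixed number of ones. These subcolumns and the vectors $\mathbf x_{iD}$ are mutually independent. A row in class $y$ therefore has the conditional distribution

$$
R_y(\mathbf x)=P(\mathbf x_D\mid y)\,\hat P_y(\mathbf x_I),\qquad \hat P_y=\prod_{j\in I}\hat P_{jy}.
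$$

This is the classical Rao–Blackwell calculation. On the coordinates in $I$, a training row follows the *fitted* model exactly.

Put $\hat m_I=\sum_{j\in I}\ell_j$, and define an oracle estimate $\boldsymbol\beta^\circ$ by

$$
\mathbf z(\mathbf x)^T\boldsymbol\beta^\circ=m(\mathbf x):=\log\frac{n_1R_1(\mathbf x)}{n_0R_0(\mathbf x)}
=m_D+\hat m_I+\operatorname{logit}\hat\pi-\operatorname{logit}\pi .
$$

Then $\boldsymbol\beta^\circ_D=\boldsymbol\beta^*_D$ and $\boldsymbol\beta^\circ_I=\hat{\boldsymbol\eta}_I$. If $D$ is empty, $\boldsymbol\beta^\circ=\hat{\boldsymbol\eta}$.

The rows are dependent given $\mathcal F$. We handle this with an instance of negative association (Joag-Dev and Proschan, 1983). The same use of monotonicity appears in Latin hypercube sampling (McKay et al., 1979).

**Lemma 1.** *Assume Condition 1. Let $\phi_1,\dots,\phi_n$ be functions determined by $\mathcal F$. Suppose that, for each $j\in I$ and each class, the functions of that class are all nondecreasing or all nonincreasing in $x_j$. Then, for every real $t$,*

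$$
E\big[e^{t\sum_i\phi_i(\mathbf x_i)}\mid\mathcal F\big]\le\prod_iE\big[e^{t\phi_i(\mathbf x_i)}\mid\mathcal F\big].
$$

*The same holds if one column of the data is added to $\mathcal F$.*

*Proof.* Fix all entries except one subcolumn, indexed by $j\in I$ and a class $y$. After exchanging the values 0 and 1 if necessary, each factor $e^{t\phi_i}$ from that class has the form $\alpha_i+\alpha_i'x_{ij}$ with $\alpha_i,\alpha_i'\ge0$. Any $k$ given entries of the subcolumn all equal one with probability at most $\hat\theta_{jy}^k$. Expanding the product shows that its expectation does not decrease when the subcolumn is replaced by independent Bernoulli$(\hat\theta_{jy})$ variables. Replacing the unconditioned subcolumns one at a time makes the rows independent and preserves their distributions. □

**Theorem 1.** *Assume Condition 1, and let $n$ and $p$ be arbitrary.*

*(a) For every function $f$ determined by $\mathcal F$,*

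$$
E\Big[\sum_{i=1}^nf(\mathbf x_i)\{y_i-\sigma(\mathbf z_i^T\boldsymbol\beta^\circ)\}\Bigm|\mathcal F\Big]=0. \tag{3}
$$

*(b) If $D$ is empty and $0<\alpha<1$, then, with conditional probability at least $1-\alpha$, we have $\hat{\boldsymbol\beta}_{\lambda,\hat{\boldsymbol\eta}}=\hat{\boldsymbol\eta}$ for all $\lambda>\sqrt{n\log(4p/\alpha)}$.*

*Proof.* The left side of (3) equals $\sum_{\mathbf x}f\,[n_1R_1\{1-\sigma(m)\}-n_0R_0\sigma(m)]$. Each term is zero by the definition of $m$.

For (b), put $r_i=y_i-\sigma(\mathbf z_i^T\hat{\boldsymbol\eta})$ and $u=\log(4p/\alpha)$. Consider the sum of $r_i$ over the $k$ rows in which $x_{ij}$ takes a given value. Given $\mathcal F$ and column $j$, the mean of this sum depends only on the counts in $\mathcal F$, so it is zero by (3). By Lemma 1, Hoeffding's bound applies, and the sum exceeds $\sqrt{ku/2}$ in absolute value with probability at most $2e^{-u}$. Outside these $2p$ events,

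$$
\Big|\sum_iz_{ij}r_i\Big|\le\sqrt{nu/2}\,\big(\sqrt{1-\bar x_j}+\sqrt{\bar x_j}\big)\le\sqrt{nu},
$$

and the same bound holds for $|\sum_ir_i|$. By convexity, $\hat{\boldsymbol\eta}$ is the unique minimizer of (2) whenever $\lambda>\|\nabla L(\hat{\boldsymbol\eta})\|_\infty$. □

Taking $f$ to be the indicator of a level set of $m$ shows that (3) is a calibration identity. However severely NB overfits the predictors in $I$, its confidence is justified, on average, on the training sample.

### 2.3. The Effective Sample Size

Overfitting still has a cost, because it pushes the fitted probabilities toward 0 and 1, where the likelihood is flat. We measure this cost by

$$
N=\frac{n}{\sqrt{1+p/n}}\exp\left\{-\frac{p}{8\pi(1-\pi)n}\right\}. \tag{4}
$$

Put $\delta=\sqrt{(\log n)/n}$, and define

$$
\rho=\sum_{\mathbf x_I}\sqrt{\hat P_0\hat P_1},\qquad
H=\sum_{\mathbf x}\sigma'(m)\,(n_0R_0+n_1R_1)\,\mathbf z\mathbf z^T .
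$$

**Lemma 2.** *Assume Conditions 1 and 2, $p=O(n\log n)$ and $s\log n=o(n)$. With high probability,*

$$
\rho\asymp\exp\left\{-\frac{p}{8\pi(1-\pi)n}\right\},\qquad H_{00}\le CN,
$$

*and $\mathbf v^TH\mathbf v\ge cN\|\mathbf v\|_2^2-CN\delta^2\|\mathbf v\|_1^2$ for all $\mathbf v\in\mathbb R^{p+1}$.*

*Proof.* By Hoeffding's inequality, we may assume that $\hat\pi$ and all $\hat\theta_{jy}$ are within $C\delta$ of their population values. Then $|\hat b_j-b_j|\le C\delta$ on $I$, and

$$
\sum_{j\in I}|\hat b_j|^3\le C(B^3+p\delta^3)\le C. \tag{5}
$$

*Step 1: the size of $\rho$.* Put $d_j=\arcsin\hat\theta_{j1}^{1/2}-\arcsin\hat\theta_{j0}^{1/2}$, and let $d_j^*$ be its population version. Then $|d_j|\asymp|\hat b_j|$, $\sum_I(d_j^*)^2\le C$, $\cos d_j\ge c$ and $\rho=\prod_I\cos d_j$.

Given the labels, the differences $d_j-d_j^*$, $j\in I$, are independent. Taylor expansion and the binomial moments show that each has mean $O(n^{-1})$, second moment $\{4n\hat\pi(1-\hat\pi)\}^{-1}+O(n^{-3/2})$ and fourth moment $O(n^{-2})$. The conditional variance of $\sum_Id_j^2$ is therefore $O(n^{-1}+pn^{-2})=o(1)$. Hence, with high probability,

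$$
\sum_{j\in I}d_j^2=\frac{p}{4\pi(1-\pi)n}+O(1). \tag{6}
$$

Since $-\log\cos d_j=d_j^2/2+O(d_j^4)$, Eqs. (5) and (6) give the first claim.

*Step 2: the mass near the decision boundary.* The distribution $G=(\hat P_0\hat P_1)^{1/2}/\rho$ is a product of Bernoulli distributions. The logit of its $j$th factor is midway between those of $\hat\theta_{j0}$ and $\hat\theta_{j1}$.

We have $E_Ge^{\ell_j/2}=E_Ge^{-\ell_j/2}$. Centering $\ell_j$ and expanding both sides to second order gives $E_G\ell_j=O(|\hat b_j|^3)$, so $E_G\hat m_I=O(1)$. By (6), the variance $\Delta^2=\operatorname{Var}_G\hat m_I$ satisfies $1+\Delta^2\asymp1+p/n$. It follows that

$$
\omega:=E_G\operatorname{sech}(\hat m_I/2)\asymp(1+p/n)^{-1/2}.
$$

For bounded $\Delta$ this is a consequence of Chebyshev's inequality. For large $\Delta$, the Berry–Esseen error is $O(\Delta^{-3})$ by (5). Thus $\hat m_I$ falls in any unit interval with probability at most $C/\Delta$, and in $[0,1]$ with probability at least $c/\Delta$. We conclude that $n\rho\omega\asymp N$.

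*Step 3: comparison with a product measure.* The weight in $H$ is

$$
\frac{n_0R_0\,n_1R_1}{n_0R_0+n_1R_1}=\tfrac12\sqrt{n_0n_1R_0R_1}\,\operatorname{sech}(m/2). \tag{7}
$$

The left side is at most $n\min(R_0,R_1)$. Summing first over $\mathbf x_D$ gives

$$
H_{00}\le n\sum_{\mathbf x_I}\min(\hat P_0,\hat P_1)=n\rho\,E_Ge^{-|\hat m_I|/2}\le n\rho\omega\le CN.
$$

Define the probability distribution $Q=G\operatorname{sech}(\hat m_I/2)/\omega$. Since $\operatorname{sech}(a+b)\ge\frac12\operatorname{sech}a\operatorname{sech}b$, the right side of (7) is at least $cN\sigma'(m_D)P(\mathbf x_D)Q(\mathbf x_I)$.

Now sum over $\mathbf x_D$ and apply Condition 2. Centering at $\bar{\mathbf x}_D$ instead of $E\mathbf x_D$ changes $\mathbf v_D^T\mathbf z_D$ by a constant of size $O(\sqrt s\,\delta\|\mathbf v_D\|_2)=o(\|\mathbf v_D\|_2)$. Therefore

$$
\mathbf v^TH\mathbf v\ge cN\big(\|\mathbf v_D\|_2^2+M\big),\qquad M=E_Q(v_0+\mathbf v_I^T\mathbf z_I)^2. \tag{8}
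$$

*Step 4: a lower bound for $M$.* Let $T\subseteq I$ index the $\lfloor\delta^{-2}\rfloor$ largest values of $|v_j|$, with $T=I$ if there are fewer. Then $\|\hat{\mathbf b}_T\|_2\le C$ and $\|\mathbf v_{I\setminus T}\|_2^2\le2\delta^2\|\mathbf v\|_1^2$.

Put $U=\sum_T\hat b_j(x_j-E_Gx_j)$. Hoeffding's lemma gives $E_Ge^{|U|}\le C$. The function $\log\operatorname{sech}(t/2)$ is $\frac12$-Lipschitz. Hence the $Q$-distribution of $\mathbf x_T$ given $\mathbf x_{I\setminus T}$ has density at least $ce^{-|U|/2}$ relative to its $G$-distribution.

For any constant $a$, the variable $Y=a+\mathbf v_T^T\mathbf z_T$ satisfies $E_GY^4\le C(E_GY^2)^2$. Indeed, under $G$ the $z_j$ are independent and bounded, with variances bounded below. Hölder's inequality gives

$$
E_GY^2\le\big(E_GY^2e^{-|U|/2}\big)^{1/2}\big(E_GY^4\big)^{1/4}\big(E_Ge^{|U|}\big)^{1/4}.
$$

Thus $E_GY^2e^{-|U|/2}\ge cE_GY^2\ge c\|\mathbf v_T\|_2^2$. Conditioning on $\mathbf x_{I\setminus T}$ yields $M\ge c\|\mathbf v_T\|_2^2$, and so

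$$
\|\mathbf v_I\|_2^2\le C\big(M+\delta^2\|\mathbf v\|_1^2\big).
$$

It remains to control the intercept. The same Lipschitz property shows that the $Q$-probability of $x_j=1$, given the other coordinates, lies between $\hat\theta_{j0}$ and $\hat\theta_{j1}$. So does $\bar x_j$. Hence $|E_Qz_j|\le C(|b_j|+\delta)$, and

$$
|v_0|\le\sqrt M+C\big(\|\mathbf v_I\|_2+\delta\|\mathbf v\|_1\big).
$$

The last two displays and (8) prove the final claim. □

### 2.4. Asymptotic Results

**Theorem 2.** *Assume Conditions 1 and 2. There is a constant $A=A(\gamma,B)$ such that, if $\lambda\ge A\sqrt{N\log n}$ and $s\lambda=o(N)$, then with high probability*

$$
\|\hat{\boldsymbol\beta}_{\lambda,\hat{\boldsymbol\eta}}-\boldsymbol\beta^\circ\|_2\le\frac{C\sqrt s\,\lambda}{N}.
$$

*In particular, if $s^2\log n=o(N)$ and $\lambda=A\sqrt{N\log n}$, then with high probability*

$$
\max_{1\le j\le p}\big|(\hat{\boldsymbol\beta}_{\lambda,\hat{\boldsymbol\eta}}-\boldsymbol\beta^*)_j\big|\le C\sqrt{\frac{s\log n}{N}}. \tag{9}
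$$

*Proof.* The assumptions imply $s^2\log n=o(N)$. Thus $p=O(n\log n)$ and Lemma 2 applies.

Put $e_i=|y_i-\sigma(m(\mathbf x_i))|$, so that $\sigma'(m(\mathbf x_i))=e_i-e_i^2$. Consider the sums

$$
T=\sum_{i:\,y_i=y}f(\mathbf x_i)\,e_i^q,
$$

where $y\in\{0,1\}$, $q\in\{1,2\}$, and $f$ is a product of at most two predictors, possibly the empty product. Each summand lies in $[0,1]$ and is nondecreasing in the predictors that occur in $f$. It is monotone in every other $x_j$, $j\in I$, with direction determined by $y$ and the sign of $\hat b_j$. With $\mu=E[T\mid\mathcal F]$, Lemma 1 gives

$$
E[e^{tT}\mid\mathcal F]\le\exp\{\mu(e^t-1)\}\quad\text{for all real }t.
$$

Chernoff's bound then gives $|T-\mu|\le\sqrt{2\mu u}+u$ with conditional probability at least $1-2e^{-u}$. Moreover, $\mu\le\sum_iE[e_i\mid\mathcal F]=2H_{00}\le CN$. Take $u=4\log n$ and a union bound over the at most $4(p+1)^2$ sums.

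Each $z_j$ and each $z_jz_k$ is a combination of at most four functions $f$, with bounded coefficients. The conditional means in the score cancel by (3). Hence, with high probability,

$$
\|\nabla L(\boldsymbol\beta^\circ)\|_\infty\le C\sqrt{N\log n},\qquad
\max_{j,k}\big|\nabla^2L(\boldsymbol\beta^\circ)_{jk}-H_{jk}\big|\le C\sqrt{N\log n}. \tag{10}
$$

Choose $A$ so that the first bound is at most $\lambda/2$.

The remaining step is the standard cone argument (Negahban et al., 2012), localized as in Bach (2010). Put $\mathbf v=t(\hat{\boldsymbol\beta}_{\lambda,\hat{\boldsymbol\eta}}-\boldsymbol\beta^\circ)$, where $t\in(0,1]$ is the largest value for which $\|\mathbf v\|_1\le1$. By convexity, the objective (2) is no larger at $\boldsymbol\beta^\circ+\mathbf v$ than at $\boldsymbol\beta^\circ$. Since $\boldsymbol\beta^\circ-\hat{\boldsymbol\eta}$ is supported on $J=\{0\}\cup D$,

$$
0\le\mathcal E:=L(\boldsymbol\beta^\circ+\mathbf v)-L(\boldsymbol\beta^\circ)-\nabla L(\boldsymbol\beta^\circ)^T\mathbf v
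\le\tfrac32\lambda\|\mathbf v_J\|_1-\tfrac12\lambda\|\mathbf v_I\|_1 .
$$

Therefore $\|\mathbf v\|_1\le4\sqrt s\|\mathbf v\|_2$ and $\mathcal E\le\frac32\lambda\sqrt s\|\mathbf v\|_2$.

On the other hand, $|\mathbf z_i^T\mathbf v|\le C$ and $\sigma'(a+b)\ge e^{-|b|}\sigma'(a)$. By Lemma 2 and (10),

$$
\mathcal E\ge c\,\mathbf v^T\nabla^2L(\boldsymbol\beta^\circ)\mathbf v\ge\big(cN-Cs\sqrt{N\log n}\big)\|\mathbf v\|_2^2 .
$$

As $s\sqrt{N\log n}=o(N)$, we obtain $\|\mathbf v\|_2\le C\sqrt s\lambda/N$. Then $\|\mathbf v\|_1\le Cs\lambda/N=o(1)$, which forces $t=1$. Finally, (9) follows from $\max_{j\ge1}|\beta_j^\circ-\beta_j^*|\le C\delta$ and $N\le n$. □

When $p=O(n)$ we have $N\asymp n$. For fixed $s$, all slopes are then estimated at the rate $\sqrt{(\log n)/n}$, even if $p$ is many times larger than $n$. The Euclidean error of the slopes is $O_P(\sqrt{p/n}+\sqrt{s\log n/N})$. The order of the penalty can be computed from the data, because replacing $\pi$ by $\hat\pi$ changes $N$ by a factor $1+o_P(1)$.

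Define

$$
p^*=8\pi(1-\pi)\,n\log n .
$$

**Theorem 3.** *Assume Conditions 1 and 2, $s=o(\log n)$ and $\log p=o(n)$. Fix $\varepsilon>0$.*

*(a) If $p\le(1-\varepsilon)p^*$ and $\lambda=A\sqrt{N\log n}$, then with high probability every slope of NBRLR is within $n^{-\varepsilon/2+o(1)}$ of its true value.*

*(b) If $p\ge(1+\varepsilon)p^*$, then with high probability $\hat{\boldsymbol\beta}_{\lambda,\hat{\boldsymbol\eta}}=\hat{\boldsymbol\eta}$ for all $\lambda\ge n^{-\varepsilon/2}$.*

*Proof.* In case (a), $N\ge n^{\varepsilon-o(1)}$ and (9) applies.

In case (b), all fitted frequencies are bounded away from 0 and 1 with high probability. Then $|z_{ij}|\le C$ and $|\mathbf z_i^T\hat{\boldsymbol\eta}-\hat m_I(\mathbf x_i)|\le Cs$. Since $\sigma(-t)\le e^{-t/2}$,

$$
\|\nabla L(\hat{\boldsymbol\eta})\|_\infty\le Ce^{Cs}\sum_{i=1}^n\exp\{-(2y_i-1)\hat m_I(\mathbf x_i)/2\}.
$$

Each term of the sum has conditional mean $\rho$ given $\mathcal F$. Deleting predictors from $I$ can only increase $\rho$. Applying Lemma 2 to a submodel with $\lfloor(1+\varepsilon)p^*\rfloor$ predictors gives $\rho\le Cn^{-1-\varepsilon}$ with high probability. By Markov's inequality, $\|\nabla L(\hat{\boldsymbol\eta})\|_\infty<n^{-\varepsilon/2}$ with high probability, so $\hat{\boldsymbol\eta}$ is the unique minimizer. □

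Above $p^*$, NBRLR retains whatever bias NB has. The threshold is therefore sharp for penalties $\lambda\ge1$. For balanced classes it equals $2n\log n$, which matches the classical capacity of the Hebbian rule (McEliece et al., 1987).

## 3. Examples

### 3.1. Setting 1: Same Sample versus Independent Sample

Write $u_j=2x_j-1$ and $g=(u_1+u_2)/2$. Let $(u_1,u_2)$ take each of the values $(1,1)$ and $(-1,-1)$ with probability $1/3$, and each of the other two values with probability $1/6$. Let

$$
P(y=1\mid u_1,u_2)=\sigma(g\log3).
$$

Let $u_3,\dots,u_p$ be independent fair signs, independent of $(y,u_1,u_2)$. Conditions 1 and 2 hold with $D=\{1,2\}$. For $j=1,2$, we have $\beta_j^*\to\frac12\log3$ and $\hat\eta_j\to\log2$ in probability, so NB overestimates both slopes.

Define $\tilde{\boldsymbol\eta}$ by (1), with the right side computed from an independent second sample of size $n$. The estimator $\hat{\boldsymbol\beta}_{\lambda,\tilde{\boldsymbol\eta}}$ thus uses twice as much data as NBRLR.

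**Theorem 4.** *Consider Setting 1.*

*(a) There are constants $c_0,\kappa_0>0$ such that, if $p/\sqrt n\to\infty$ and $p\le\kappa_0n$, then with high probability*

$$
\max_{j=1,2}\big|(\hat{\boldsymbol\beta}_{\lambda,\tilde{\boldsymbol\eta}}-\boldsymbol\beta^*)_j\big|\ge c_0\,\frac pn\quad\text{for all }\lambda\ge0 .
$$

*(b) For every $K>0$, the same conclusion holds for $\hat{\boldsymbol\beta}_{\lambda,\hat{\boldsymbol\eta}}$ and all $\lambda\le K\sqrt n$, with $c_0$ and $\kappa_0$ depending on $K$.*

*Proof.* Let $\boldsymbol\eta$ denote either target. Put $\kappa=p/n$, $m_i^*=g_i\log3$ and $\bar w=E\sigma'(m_i^*)=5/24$. Fix a small $\varepsilon>0$. The constants $c,C$ below do not depend on $\varepsilon$ or $\lambda$, and neither do the events on which we work depend on $\lambda$.

*Step 1: a uniform quadratic approximation.* We use the following bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40). For $k$ independent copies of a vector in $\mathbb R^{p+1}$ with bounded sub-Gaussian norm, the sample second moment matrix is within $C\{\sqrt{(p+u)/k}+(p+u)/k\}$ of its mean in operator norm, with probability at least $1-2e^{-u}$.

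Put $\mathbf u=(1,u_1,\dots,u_p)^T$. With high probability, the linear map taking $\mathbf u_i$ to $\mathbf z_i$ is within $C\sqrt\kappa$ of the identity. For small $\kappa_0$ it follows that, with high probability,

$$
\Big\|\frac1n\sum_iw_i\mathbf z_i\mathbf z_i^T-E[w\mathbf u\mathbf u^T]\Big\|\le\varepsilon
\quad\text{for each of } w_i=1,\ |g_i|,\ \sigma'(m_i^*). \tag{11}
$$

The matrix $E[w\mathbf u\mathbf u^T]$ is block diagonal, and its $I$ block is $Ew$ times the identity.

Next apply the cited bound to every set of $k=\lceil\alpha n\rceil$ rows, with $u=2k\log(en/k)$. With high probability, the sum of $\mathbf z_i\mathbf z_i^T$ over every such set has norm at most $Cn\{\kappa+\alpha\log(e/\alpha)\}$. This is at most $\varepsilon^2n/2$ when $\alpha$ and $\kappa_0$ are small.

For any $\mathbf v$, put $t_i=\mathbf z_i^T\mathbf v$. By (11), $\sum_it_i^2\le Cn\|\mathbf v\|_2^2$, so all but the $k$ largest $|t_i|$ are at most $C\|\mathbf v\|_2/\sqrt\alpha$. Hence there is $r=r(\varepsilon)>0$ such that

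$$
\sum_i\min(t_i^2,|t_i|^3)\le\varepsilon^2n\|\mathbf v\|_2^2\quad\text{whenever }\|\mathbf v\|_2\le r. \tag{12}
$$

*Step 2: the noise coordinates.* Define

$$
\mathbf h=\frac1n\sum_ig_i\mathbf z_i,\qquad
\boldsymbol\xi=\frac1{n\bar w}\sum_i\{y_i-\sigma(m_i^*)\}\mathbf z_i .
$$

Let $\mu_{jy}$ be the mean of $u_j$ in class $y$ of the sample used for the target. Uniformly in $j\in I$, we have $2\tau_j=1+o_P(1)$ and $\eta_j=(1+o_P(1))(\mu_{j1}-\mu_{j0})$.

Condition on all labels and on the first two predictors. Apart from these factors $1+o_P(1)$, the triples $\sqrt n(h_j,\xi_j,\eta_j)$, $j\in I$, are independent and identically distributed weighted sums of fair signs. Their weights are $O(n^{-1/2})$ and their fourth moments are bounded. By the central limit theorem and the law of large numbers, their empirical distribution converges in probability, in quadratic Wasserstein distance, to that of a centered Gaussian vector $(h,\xi,\eta)$ with

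$$
\operatorname{Var}h=\tfrac23,\qquad\operatorname{Var}\xi=\tfrac{24}5,\qquad\operatorname{Var}\eta=4,\qquad\operatorname{Cov}(h,\xi)=0 .
$$

In case (a), $\eta$ is independent of $(h,\xi)$. In case (b), the three limiting weights are $g$, $\{y-\sigma(m^*)\}/\bar w$ and $2(2y-1)$. These give $\operatorname{Cov}(h,\eta)=2/3$ and $\operatorname{Cov}(\xi,\eta)=4$.

We also need $\eta_0=O_P(n^{-1/2})$. The contribution of $j\in I$ to $\eta_0$ is

$$
(\mu_{j1}-\mu_{j0})\{\bar u_j-(\mu_{j1}+\mu_{j0})/2\}+O(\delta^4).
$$

Given the labels, the leading terms are independent, with means $O_P(n^{-3/2})$ and variances $O_P(n^{-2})$. The class prior and the first two predictors contribute $O_P(n^{-1/2})$, because their population contributions vanish by symmetry. This proves the claim. Clearly $\beta_0^*=O_P(n^{-1/2})$ as well.

*Step 3: the form of the minimizer.* Suppose that, for some admissible $\lambda$, the error $\mathbf v=\hat{\boldsymbol\beta}_{\lambda,\boldsymbol\eta}-\boldsymbol\beta^*$ satisfies $|v_1|,|v_2|<c_0\kappa$, where $c_0\le1$. We derive a contradiction.

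Replace the intercept and the $I$ coordinates of the minimizer by those of the target, and write the resulting vector as $\boldsymbol\beta^*+\mathbf v'$. This does not increase the penalty, so $L(\boldsymbol\beta^*+\mathbf v)\le L(\boldsymbol\beta^*+\mathbf v')$. Step 2 gives $\|\mathbf v'\|_2\le C\sqrt\kappa$ and $\|\nabla L(\boldsymbol\beta^*)\|_2\le Cn\sqrt\kappa$. By (11),

$$
L(\boldsymbol\beta^*+\mathbf v)-L(\boldsymbol\beta^*)\le Cn\kappa .
$$

For $\|\mathbf a\|_2\le r$, Eqs. (11) and (12) give

$$
L(\boldsymbol\beta^*+\mathbf a)-L(\boldsymbol\beta^*)\ge cn\|\mathbf a\|_2^2-Cn\sqrt\kappa\|\mathbf a\|_2 .
$$

Convexity now implies $\|\mathbf v\|_2\le C\sqrt\kappa\le r$, provided $\kappa_0$ is small.

Let $r_i=y_i-\sigma(m_i^*+t_i)$ be the fitted residuals. The remainder in the first-order expansion of $\sigma(m_i^*+t_i)$ is at most $C\min(|t_i|,t_i^2)$. By (11) and (12),

$$
\sum_iz_{ij}r_i=n\bar w(\xi_j-v_j+e_j)\quad(j\in I),\qquad\|\mathbf e\|_2\le C\varepsilon\sqrt\kappa .
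$$

Let $S(a,b)=\operatorname{sign}(a)(|a|-b)_+$. Since $\boldsymbol\beta_I^*=0$, the optimality conditions on $I$ read

$$
v_j=\eta_j+S\big(\xi_j+e_j-\eta_j,\ \lambda/(n\bar w)\big).
$$

Put $\Lambda=\lambda/(\bar w\sqrt n)$, $V=\eta+S(\xi-\eta,\Lambda)$ and $\Phi(\Lambda)=EV^2-6E[hV]$. As a function of $(\xi,\eta)$, $V$ vanishes at the origin and is Lipschitz uniformly in $\Lambda$. Step 2 therefore gives, uniformly in $\lambda$,

$$
\|\mathbf v_I\|_2^2-6\mathbf h_I^T\mathbf v_I\ge\kappa\{\Phi(\Lambda)-C\varepsilon-o_P(1)\}. \tag{13}
$$

In case (a), $E[hV]=0$ and $V$ lies between $\xi$ and $\eta$. Hence $\Phi(\Lambda)\ge E[\min(\xi_+,\eta_+)^2]>0$ for all $\Lambda$.

In case (b), $W=\xi-\eta$ has variance $4/5$ and is independent of $\eta$, and $\operatorname{Cov}(h,W)=-2/3$. Gaussian integration by parts gives $E[hV]=\frac23\{1-P(|W|>\Lambda)\}$. Thus

$$
\Phi(\Lambda)=E[S(W,\Lambda)^2]+4P(|W|>\Lambda), \tag{14}
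$$

which is bounded away from zero for $\Lambda\le K/\bar w$.

*Step 4: the contradiction.* We have $g_i\sigma'(m_i^*)=\frac3{16}g_i$ and $g_i\sigma''(m_i^*)=-\frac3{32}|g_i|$. A second-order expansion and (12) give

$$
\frac1n\sum_ig_ir_i\ge\frac1n\sum_ig_i\{y_i-\sigma(m_i^*)\}-\frac3{16}\mathbf h^T\mathbf v+\frac3{64n}\sum_i|g_i|t_i^2-C\varepsilon^2\kappa .
$$

The first term on the right and $h_0v_0$ are both $O_P(n^{-1/2})=o_P(\kappa)$. Also $|h_1v_1+h_2v_2|\le Cc_0\kappa$. By (11) and (13),

$$
\frac1n\sum_ig_ir_i\ge\kappa\left\{\frac{\Phi(\Lambda)}{32}-C(\varepsilon+c_0)-o_P(1)\right\}.
$$

The right side is positive with high probability if $\varepsilon$ and $c_0$, and then $\kappa_0$, are chosen small enough.

However, the first two fitted slopes lie below their targets, because $\frac12\log3<\log2$. Optimality gives $\sum_iz_{ij}r_i=-\lambda$ for $j=1,2$, and $|\sum_ir_i|\le\lambda$. Since $u_{ij}=\bar u_j+2\tau_jz_{ij}$,

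$$
\sum_iu_{ij}r_i\le\lambda(|\bar u_j|-2\tau_j)\le0,\qquad j=1,2.
$$

Hence $\sum_ig_ir_i\le0$, a contradiction. □

When $p/n$ tends to a small positive constant, no tuning rule makes the independent-target estimator consistent, while Theorem 2 gives NBRLR the rate $\sqrt{(\log n)/n}$. The function $\Phi$ shows why. Noise in the target contributes $EV^2$ to the bias. Reusing the sample contributes $-6E[hV]$, and by (14) the two cancel as $\lambda/\sqrt n\to\infty$. Part (b) shows that the scale $\lambda=O(\sqrt n)$, which is valid in the low-dimensional regime of Tan et al., is too small here.

### 3.2. Setting 2: Dependence Hidden from Low-Order Tables

In Setting 1, the set $D$ could be found from the within-class correlations. This is not possible in general.

**Proposition 1.** *For every $k\ge1$ there is a logistic model with $d=2k+1$ binary predictors and full support, in which any $k$ predictors are conditionally independent given the class and every population NB slope is wrong.*

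*Proof.* Fix $b\ne0$, and write $(t)_r$ for the falling factorial. Consider the following equations in $q_0,\dots,q_d$:

$$
\sum_tq_t(t)_r=(d)_r2^{-r},\qquad
\sum_tq_te^{bt}(t)_r=\Big(\frac{1+e^b}2\Big)^d(d)_r\theta^r,\qquad r=0,\dots,k .
$$

By Rolle's theorem, a nontrivial combination of the functions $t^r$ and $t^re^{bt}$, $0\le r\le k$, has at most $2k+1$ real zeros. The system is therefore nonsingular. At $\theta=\sigma(b)$ its solution is the Binomial$(d,\frac12)$ distribution, so the solution is also positive for some $\theta\ne\sigma(b)$ close to this value.

Take equally likely classes with exchangeable predictors. Let their sum have distribution $q_t$ in class 0, and distribution proportional to $q_te^{bt}$ in class 1. The logistic model holds with every slope equal to $b$. The equations say that any $k$ predictors are independent Bernoulli$(\frac12)$ in class 0 and independent Bernoulli$(\theta)$ in class 1. Every NB slope is thus $\operatorname{logit}\theta\ne b$. □

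Take this block as $D$ and add conditionally independent predictors satisfying Condition 2. All population tables involving the class and at most $k$ predictors then agree with those of an exact NB model that has different coefficients. Theorem 2 still applies, and NBRLR recovers the true slopes by solving one convex program.

## 4. Conclusion

This paper shows that NBRLR benefits from computing its target on the training sample. On that sample, the estimation noise in the conditionally independent predictors acts as a correctly specified likelihood ratio. It reduces the effective sample size from $n$ to $N$ but does not bias the score. Noise from an independent sample lacks this property and can cause a bias that no choice of penalty removes.

The results concern the slopes, for binary predictors and unsmoothed frequencies. They do not imply vanishing excess prediction risk, since NBRLR retains the accumulated noise of NB (Fan and Fan, 2008). The threshold $p^*$ is a property of this estimator, and we do not claim that it limits other methods. Theorem 4 is proved for small ratios $p/n$. Its extension to all ratios and the treatment of continuous predictors remain open.

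## References

Bach, F., 2010. Self-concordant analysis for logistic regression. Electronic Journal of Statistics 4, 384–414.

Bastani, H., 2021. Predicting with proxies: Transfer learning in high dimension. Management Science 67, 2964–2984.

Chatterjee, S., Hastie, T., Tibshirani, R., 2025. Univariate-guided sparse regression. arXiv:2501.18360.

Chen, Q., Syrgkanis, V., Austern, M., 2022. Debiased machine learning without sample-splitting for stable estimators, in: Advances in Neural Information Processing Systems 35.

Fan, J., Fan, Y., 2008. High-dimensional classification using features annealed independence rules. The Annals of Statistics 36, 2605–2637.

Joag-Dev, K., Proschan, F., 1983. Negative association of random variables with applications. The Annals of Statistics 11, 286–295.

Li, S., Cai, T.T., Li, H., 2022. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. Journal of the Royal Statistical Society: Series B 84, 149–173.

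McEliece, R.J., Posner, E.C., Rodemich, E.R., Venkatesh, S.S., 1987. The capacity of the Hopfield associative memory. IEEE Transactions on Information Theory 33, 461–482.

McKay, M.D., Beckman, R.J., Conover, W.J., 1979. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. Technometrics 21, 239–245.

Negahban, S.N., Ravikumar, P., Wainwright, M.J., Yu, B., 2012. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. Statistical Science 27, 538–557.

Raina, R., Shen, Y., Ng, A.Y., McCallum, A., 2003. Classification with hybrid generative/discriminative models, in: Advances in Neural Information Processing Systems 16, pp. 545–552.

Salehi, F., Abbasi, E., Hassibi, B., 2019. The impact of regularization on high-dimensional logistic regression. arXiv:1906.03761.

Sur, P., Candès, E.J., 2019. A modern maximum-likelihood theory for high-dimensional logistic regression. Proceedings of the National Academy of Sciences 116, 14516–14525.

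Takada, M., Fujisawa, H., 2020. Transfer learning via $\ell_1$ regularization. arXiv:2006.14845.

Takada, M., Fujisawa, H., 2023. Adaptive lasso, transfer lasso, and beyond: An asymptotic perspective. arXiv:2308.15838.

Tan, Y., Sherwood, B., Shenoy, P.P. A naïve Bayes regularized logistic regression model for classification. Manuscript.

Tian, Y., Feng, Y., 2023. Transfer learning under high-dimensional generalized linear models. Journal of the American Statistical Association 118, 2684–2697.

Tibshirani, R.J., Efron, B., 2002. Pre-validation and inference in microarrays. Statistical Applications in Genetics and Molecular Biology 1, Article 1.

Vershynin, R., 2012. Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing: Theory and Applications. Cambridge University Press, pp. 210–268.
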